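# Tight Lifetime Bounds for Variable Bit Rate Flow Routing with Estimated and Drifting Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— The lifetime of a wireless sensor network depends on routing decisions that must be made from imperfect traffic estimates. Hou and Shi showed that if each average source rate is within a fraction ε of its estimate, fixed routing weights lose at most a fraction $\frac{2\varepsilon}{1-\varepsilon}$ of the maximum lifetime. We allow the average rates to drift arbitrarily within the same error band and determine the best possible guarantee. We give an algorithm that solves $m$ linear programs, does not need to know ε, and achieves the fraction**

$$r_m=\frac{1-\varepsilon}{2\varepsilon}\left[\left(1+\frac{2\varepsilon}{m(1+\varepsilon)}\right)^m-1\right]$$

**of the optimal lifetime in hindsight, up to an additive term for traffic bursts. The loss $1-r_m$ is $(1+1/m)\varepsilon+O(\varepsilon^2)$. Under drift, $r_m$ is worst-case optimal among algorithms that coordinate the sources at most $m$ times, and its limit is optimal among all online algorithms. This holds with randomization and for networks in the plane. We also show that the best worst-case loss under drift is $\frac43\varepsilon+O(\varepsilon^2)$ for deterministic algorithms that must be asymptotically lossless when the averages are constant.**

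***Index Terms*— Network lifetime, flow routing, variable bit rate, estimation error, online algorithm, competitive ratio, wireless sensor networks.**

## I. Introduction

In a two-tier wireless sensor network, battery-powered aggregation and forwarding nodes (AFNs) collect data from nearby sensors and relay it to a base-station. The network lifetime ends when some AFN can no longer pay for its traffic. For known constant source rates, a linear program (LP) gives a routing of maximum lifetime [2]. In a deployed network, however, the rates vary and only estimates are available.

Hou and Shi [1] proposed to solve the LP for the estimated rates and to split each source's actual traffic in the resulting proportions. Let $T$ be the lifetime obtained and $T^*$ the optimum. Their Theorem 2 states that $(T^*-T)/T^*\le 2\varepsilon/(1-\varepsilon)$ if every average rate is within a fraction ε of its estimate. Their analysis treats each average as a constant and identifies it with the time average over the lifetime.

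In this paper we ask how much of this loss is unavoidable. We let each average drift arbitrarily within the error band, so that past measurements need not predict future rates. Fluctuations around the average are measured by a burst parameter σ, which has the unit of time. When constant long-run averages exist, $\sigma/T^*$ tends to zero as the batteries grow. Our results are as follows.

- With $m$ routing plans, each obtained from one LP, we achieve $T\ge r_mT^*-3\sigma$ in every network. As $m$ grows, $r_m$ increases to
$$r_\infty=\frac{1-\varepsilon}{2\varepsilon}\left[\exp\left(\frac{2\varepsilon}{1+\varepsilon}\right)-1\right]=1-\varepsilon-O(\varepsilon^2).$$
This halves the leading term of the loss in [1].
- For every ε and $m$, no algorithm with $m$ plans can guarantee more than $r_m$ under drift, and no online algorithm can guarantee more than $r_\infty$. Between plans, each source may still react to its own traffic.
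- Suppose that an algorithm must be asymptotically lossless when the averages are constant. We determine the best deterministic guarantee under drift subject to this requirement, as $\sigma/T^*\to0$. It is $1-\frac43\varepsilon+O(\varepsilon^2)$, and it exceeds the guarantee of fixed weights for every ε.

The idea of the algorithm is to divide every battery into $m$ equal portions. Each portion pays for a scaled copy of a routing for the *entire* lifetime, including the data already delivered. A source that has been sending quickly therefore receives a larger quota, while a slow source keeps its unused quota as a reserve. The analysis then reduces to a recurrence that involves one source at a time.

Section II describes the models. Section III presents the algorithm and its guarantee, and Section IV proves that the guarantee is optimal. Section V treats algorithms that are nearly lossless for constant averages and gives numerical values. Section VI discusses related work, and Section VII concludes.

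## II. Network, Energy and Traffic Models

### A. Network and Energy Models

We use the model of [1]. There are $N$ AFNs and a base-station $B$ at distinct points of the plane. AFN $i$ has initial energy $e_i>0$. Receiving a bit costs $\rho\ge0$. Sending a bit from $i$ to $k$ over distance $d_{ik}$ costs $c_{ik}=c(d_{ik})$, where

$$c(d)=\alpha+\beta d^n,\qquad \alpha\ge0,\quad\beta>0,\quad n>1 .$$

The beam-width factor of [1] is absorbed into β.

AFN $i$ generates data at a locally integrable rate $g_i(t)\ge0$, and we write $G_i(t)=\int_0^tg_i(u)\,du$. A flow routing splits the data of each source, as it is generated, among simple paths to $B$. This loses no generality, since a balanced flow decomposes into paths and cycles, and cycles only waste energy.

The lifetime $T$ is the largest $t$ such that every node $i$ has spent at most $e_i$ by time $t$. We denote by $T^*$ the maximum lifetime when all traffic is known in advance, and assume that it is finite.

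### B. Traffic Model

Each AFN has an estimated rate $\hat g_i\ge0$. Nodes with $\hat g_i>0$ are called *sources*, and the other nodes generate no data. For $0<\varepsilon<1$, put

$$\ell_i=(1-\varepsilon)\hat g_i,\qquad \kappa=\frac{1+\varepsilon}{1-\varepsilon},\qquad \delta=\kappa-1,\qquad q=\frac\delta\kappa=\frac{2\varepsilon}{1+\varepsilon}.$$

The error band of node $i$ is then $[\ell_i,\kappa\ell_i]$. Symbols without a node index denote vectors, and vector inequalities are componentwise.

The traffic is *$(\varepsilon,\sigma)$-regular* if there are measurable *local averages* $\bar g_i(t)\in[\ell_i,\kappa\ell_i]$ such that $\left|\int_u^t(g_i-\bar g_i)\right|\le\sigma\ell_i$ for all $i$ and all $0\le u\le t\le T^*$. In that case

$$(t-u-\sigma)\,\ell\;\le\;G(t)-G(u)\;\le\;\big(\kappa(t-u)+\sigma\big)\,\ell\qquad(0\le u\le t\le T^*).\tag{1}$$

Any traffic that stays inside the band is $(\varepsilon,0)$-regular. The setting of [1] corresponds to constant local averages with σ neglected. Indeed, if each $G_i(t)/t$ converges to a point of its band, we may take $\sigma=o(T^*)$ as the energies are scaled up.

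### C. Online Algorithms

An *online algorithm* knows the network and the estimates, and may also know ε. It routes at time $t$ using only the rates observed on $[0,t]$ and, possibly, random bits.

An *$m$-plan algorithm* is an online algorithm with at most $m$ update times $0=\tau_0\le\tau_1\le\dots\le\tau_{m-1}$. These times may be chosen online from the traffic of the whole network. At each update, the algorithm uses all information available to give every source a rule. The rule specifies the source's split among paths at all later times as a function of time and of that source's own traffic so far. It stays in force until the next update.

Fixed weights form a 1-plan algorithm. We write $m=\infty$ for unrestricted online algorithms. Finally, define

$$h_m(z)=\frac{(1+qz/m)^m-1}{\delta},\qquad h_\infty(z)=\frac{\exp(qz)-1}{\delta},\qquad r_m=h_m(1).\tag{2}$$

For $z\ge0$, these functions are nondecreasing in both $z$ and $m$. Since $\exp(q)<1/(1-q)=\kappa$, we have $r_m\le r_\infty<1$.

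## III. Flow Routing with $m$ Plans

### A. Preliminary

A vector $D\ge0$ of data volumes is *routable* if there are link volumes $V_{ik},V_{iB}\ge0$ such that, at every AFN $i$,

$$\sum_{k\ne i}V_{ik}+V_{iB}-\sum_{k\ne i}V_{ki}=D_i,\qquad \rho\sum_{k\ne i}V_{ki}+\sum_{k\ne i}c_{ik}V_{ik}+c_{iB}V_{iB}\le e_i.\tag{3}$$

Let $\mathcal R$ be the set of routable vectors. It is a bounded polyhedron containing $0$.

Given a solution of (3), remove its cycles and decompose it into paths, for example by the proportional splitting of [1]. For each source $s$, the fractions of $D_s$ carried by its paths are called *weights for $D$*. They are arbitrary if $D_s=0$. Linearity of the energy costs gives the following property.

**(W)** If each source $s$ sends at most $aD_s$ bits using weights for $D$, then each node $i$ spends at most $ae_i$ on these bits.

In particular, $0\le D'\le D\in\mathcal R$ implies $D'\in\mathcal R$. A routing that lasts until time $t$ shows that $G(t)\in\mathcal R$. Conversely, if $G(t)\in\mathcal R$, then weights for $G(t)$ last until time $t$. Hence

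$$T^*=\max\{t:G(t)\in\mathcal R\}.\tag{4}$$

This is the observation behind Theorem 1 of [1].

### B. Algorithm and Analysis

**Algorithm 1: (Flow Routing with Quotas)** Set $\tau_0=0$ and $Q^0=0$. For $k=0,\dots,m-1$, do the following.

1) At time $\tau_k$, solve the LP
$$\lambda_k=\max\{\lambda\ge0:\;G(\tau_k)+\lambda\hat g\in\mathcal R\}.\tag{5}$$
Put $D^k=G(\tau_k)+\lambda_k\hat g$. The set $\mathcal R$ always refers to the *initial* energies.

2) Give each source $s$ a new quota of $D^k_s/m$ bits, to be sent using weights for $D^k$. Put $Q^{k+1}=Q^k+D^k/m$. Each source uses its quotas in the order received, and quotas do not expire.

3) Let $\tau_{k+1}$ be the first time $t\ge\tau_k$ at which $G_s(t)=Q_s^{k+1}$ for some source $s$.

A source with no quota left keeps its last weights. This is an $m$-plan algorithm, and it uses neither ε nor σ.

**Lemma 1:** Algorithm 1 is well defined. For $0\le k\le m$, we have $\tau_k\le T^*$, and each node $i$ spends at most $(k/m)e_i$ by time $\tau_k$.

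*Proof:* We show by induction that $\tau_k$ is finite and $G(\tau_k)\le Q^k\in\mathcal R$. This is clear for $k=0$. Suppose it holds for some $k<m$. Then $\lambda=0$ is feasible in (5), and the maximum exists because $\mathcal R$ is compact.

The vector $Q^{k+1}$ is a convex combination of $0,D^0,\dots,D^k$, so it is routable. If Step 3 never ended, then $G(t)\le Q^{k+1}$ for all $t$, contrary to $T^*<\infty$. Continuity gives $G(\tau_{k+1})\le Q^{k+1}$, which completes the induction.

Now (4) gives $\tau_k\le T^*$. Only the first $k$ quotas are used before $\tau_k$. By (W), each round of quotas costs node $i$ at most $e_i/m$. ■

The next lemma shows that the quotas cannot run out too early.

**Lemma 2:** For $(\varepsilon,\sigma)$-regular traffic and $0\le k\le m$,
$$\tau_k\ge h_m(k/m)\,T^*-3\sigma .$$

*Proof:* We first claim that, for $j<m$,

$$D^j\ge G(\tau_j)+(T^*-\tau_j-\sigma)\,\ell.\tag{6}$$

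If $T^*-\tau_j-\sigma<0$, this follows from $\lambda_j\ge0$. Otherwise the right side is nonnegative and, by (1), at most $G(T^*)$. It is therefore routable. Since $\ell$ is a positive multiple of $\hat g$, the maximality of $\lambda_j$ gives (6).

Let $k\ge1$, and let $s$ be a source with $G_s(\tau_k)=Q_s^k$. Then

$$\begin{aligned}
\frac1m\sum_{j<k}(T^*-\tau_j-\sigma)\,\ell_s
&\le G_s(\tau_k)-\frac1m\sum_{j<k}G_s(\tau_j)\\
&=\Big(1-\frac km\Big)G_s(\tau_k)+\frac1m\sum_{j<k}\big[G_s(\tau_k)-G_s(\tau_j)\big]\\
&\le\Big(\kappa\tau_k+\sigma-\frac\kappa m\sum_{j<k}\tau_j\Big)\ell_s .
\end{aligned}$$

The first inequality follows from (6) and the choice of $s$. The last one applies (1) to each term of a convex combination.

Put $y_j=\tau_j+\sigma/\kappa$. Dividing by $\ell_s$ and using $q<1$, we obtain

$$\kappa y_k\ge\frac1m\sum_{j<k}(T^*-\sigma+\delta\tau_j)\ge\frac1m\sum_{j<k}(T^*-2\sigma+\delta y_j).$$

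On the other hand, summing a geometric series gives

$$\kappa\,h_m(k/m)=\frac1m\sum_{j<k}\big(1+\delta\,h_m(j/m)\big).$$

Since $y_0\ge0$, induction yields $y_k\ge h_m(k/m)(T^*-2\sigma)$. The lemma follows because $h_m(k/m)\le1$ and $\kappa>1$. ■

**Theorem 1:** In every network, for every $\varepsilon\in(0,1)$, every integer $m\ge1$ and every $(\varepsilon,\sigma)$-regular traffic, the lifetime under Algorithm 1 satisfies
$$T\ge r_mT^*-3\sigma .$$

*Proof:* Lemma 1 gives $T\ge\tau_m$. Apply Lemma 2 with $k=m$. ■

Expanding (2) gives $1-r_m=(1+1/m)\varepsilon+O(\varepsilon^2)$. For $m=1$, Algorithm 1 is the method of [1], and its loss bound $1-r_1=2\varepsilon/(1+\varepsilon)$ also follows from a direct scaling argument. The gain beyond this elementary bound begins at $m=2$, where $r_2=(1+q/4)\,r_1$.

## IV. Optimality of the Guarantee

We first show that networks in the plane can simulate an assignment problem on a forest. We then construct a hard forest instance.

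### A. Preliminary

A *forest instance* is a finite rooted forest in which each leaf $x$ has a capacity $b_x>0$. Each vertex $v$ generates data, which must be assigned to leaves below $v$. A leaf counts as being below itself. The *load* of a leaf is the volume assigned to it. Online and $m$-plan algorithms are defined as before, with leaves in place of paths.

**Lemma 3:** Fix $\alpha,\beta,\rho,n$, a forest instance, and $\zeta>0$. There is a network in the plane whose sources are the vertices of the forest, with the following properties.

(i) Every volume vector that can be assigned within the capacities is routable.

(ii) There is a fixed map that takes each path from a vertex $v$ to $B$ to a leaf below $v$. Under this map, every routing that respects the energy constraints gives each leaf $x$ a load of at most $b_x+\zeta$.

*Proof:* **Step 1 (construction).** Attach to each leaf a new child, called a *gateway*. The words vertex and leaf will still refer to the original forest. Draw the extended forest with noncrossing straight edges, and place $B$ off the drawing. Scale the picture by a large factor $M$, and put $R=M^\gamma$ for a fixed $\gamma\in(1/n,1)$. Asymptotic notation in this proof refers to $M\to\infty$.

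On each edge from a parent $v$ to a child $w$, place a chain of $O(M)$ relays. The chain starts at distance exactly $R$ from $v$ and leads to $w$ in hops of length at most 1. The *cell* of $w$ consists of $w$ and this chain. Each root forms a cell by itself, as does $B$. With $W=\sum_xb_x$, assign the following energies:

- $W(\rho+c(1))$ to each relay;
- $W(\rho+c(R))$ to each non-leaf vertex;
- $b_x(\rho+c(R))$ to each leaf $x$;
- $W(\rho+c_{wB})$ to each gateway $w$.

An assignment within the capacities has total volume at most $W$. It can be routed down the chains to the gateways and from there directly to $B$. This proves (i).

**Step 2 (other links carry little data).** Disjoint edges of the drawing are at distance $\Omega(M)$, and edges with a common endpoint meet at a fixed positive angle. Hence a relay is at distance $\Omega(R)$ from every node outside its cell. Likewise, a vertex is at distance $\Omega(M)$ from every node outside its own cell and its children's cells.

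Call a link *irregular* if it goes from a relay to another cell, or from a vertex to a node outside its own cell and its children's cells. There are $O(M)$ relays, each with energy $O(1)$, and $O(1)$ vertices, each with energy $O(R^n)$. The total volume on irregular links is therefore

$$O(M/R^n)+O(R^n/M^n)=o(1).$$

**Step 3 (the map).** Consider a path from $v$ to $B$ with no irregular link. Until it reaches a gateway's cell, it can leave a cell only from that cell's vertex, and only into a child's cell. It thus first enters a gateway's cell by a transmission of length at least $R$ from some leaf $x$ below $v$. Map the path to this $x$. Map every other path from $v$ to an arbitrary leaf below $v$.

The load of $x$ is then at most $b_x(\rho+c(R))/c(R)+o(1)=b_x+o(1)$. This proves (ii) for large $M$. ■

If every AFN is required to be a source, give the relays and gateways tiny constant rates, and the extra energy to send this data directly to $B$ for one unit of time. The estimates above are unchanged, and the proofs below use (i) only up to time 1.

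### B. Analysis

Fix $\zeta>0$ and an integer $L\ge2\kappa/\zeta$. Take $K$ disjoint complete binary trees with levels $0,\dots,L-1$, and give each leaf capacity $1+\zeta$. A vertex $v$ with $n_v$ leaves below it has $\ell_v=n_v/L$, that is, $\hat g_v=n_v/((1-\varepsilon)L)$.

In each tree, independently choose a uniformly random *hidden leaf*. Let $v_0,\dots,v_{L-1}$ be the path from the root to it. Define

$$j(t)=\left\lfloor\frac{L\,\delta t}{1+\delta t}\right\rfloor,\qquad t_j=\frac{j}{\delta(L-j)}\quad(0\le j<L),\qquad t_L=\infty .$$

Then $j(t)=j$ exactly when $t_j\le t<t_{j+1}$, and

$$1+\delta t_j=\frac L{L-j}\quad(j<L),\qquad \frac{L-j(t)}L\ge\frac1{1+\delta t}.\tag{7}$$

At time $t$, the vertex $v_{j(t)}$ and all its ancestors and descendants send at their high rates $\kappa\ell_v$. All other vertices send at their low rates $\ell_v$. This traffic is $(\varepsilon,0)$-regular. It has two further features: the traffic up to time $t$ reveals nothing about the path below $v_{j(t)}$, and every vertex on the path always sends at its high rate.

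Let $Y(t)$ be the average load of the $K$ hidden leaves at time $t$.

**Lemma 4:** (i) For every choice of hidden leaves, $G(1)$ can be assigned within the capacities.

(ii) Let $1\le m\le\infty$, and let $K$ be sufficiently large. For every $m$-plan algorithm, with probability at least $1-\zeta$,

$$t\le h_m\big(Y(t)+\zeta\big)\qquad\text{for all }t\in[0,1].\tag{8}$$

*Proof:* (i) For $1\le j<L$, let $S_j$ be the subtree rooted at the sibling of $v_j$. A vertex $v\in S_j$ sends at its high rate only before $t_j$. By (7),
$$G_v(1)\le(1+\delta t_j)\,\ell_v=\frac{n_v}{L-j}.$$
Spread this data evenly over the leaves below $v$. Since $S_j$ has $L-j$ levels, each of its leaves receives at most 1.

Also spread the data of $v_{j-1}$ evenly over the leaves of $S_j$. This adds $2\kappa/L\le\zeta$ to each. The hidden leaf receives only its own data, which is $\kappa/L$.

(ii) By conditioning on the random bits, we may assume that the algorithm is deterministic. First let $m$ be finite. Only the interval $[0,1]$ matters, so replace each $\tau_k$ by $\min\{\tau_k,1\}$ and set $\tau_m=1$.

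**Step 1 (one plan).** Fix $k<m$. Condition on the value of $\tau_k$ and on the vertex $v_{j(\tau_k)}$ of every tree. This determines the rules issued at $\tau_k$. Since $\tau_k$ is chosen online, the hidden leaves remain independent and uniform below these vertices.

For $t\in[\tau_k,1]$, let $z_a(t)$ be the rate that these rules assign to the hidden leaf of tree $a$ from the path vertices $v_j$ with $j\ge j(\tau_k)$. We define it as if no further update occurred. Each path vertex sees only its own constant high rate. Hence its split does not depend on which leaf below it is hidden, or on the other trees.

It follows that $z_1(t),\dots,z_K(t)$ are conditionally independent. They lie in $[0,\kappa2^L]$. Given that $v_j=v$, the expected contribution of $v_j$ is $\kappa\ell_v/n_v=\kappa/L$. By (7), the conditional mean of $z_a(t)$ is

$$\mu_k=\frac{\kappa\,(L-j(\tau_k))}{L}\ge\frac{\kappa}{1+\delta\tau_k}.$$

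Define
$$\Delta_k=\int_{\tau_k}^1\Big|\frac1K\sum_{a=1}^Kz_a(t)-\mu_k\Big|\,dt .$$
Conditional independence and the Cauchy–Schwarz inequality give $E[\Delta_k]\le\kappa2^L/\sqrt K$. For large $K$, Markov's inequality shows that $\sum_{k<m}\Delta_k\le\zeta$ with probability at least $1-\zeta$.

**Step 2 (all plans).** Assume this event, fix $t\in[0,1]$, and put $u_k=\min\{\tau_k,t\}$. Then

$$\begin{aligned}
Y(t)+\zeta&\ge\sum_{k<m}\frac{\kappa(u_{k+1}-u_k)}{1+\delta u_k}
=\frac1q\sum_{k<m}\left(\frac{1+\delta u_{k+1}}{1+\delta u_k}-1\right)\\
&\ge\frac mq\left((1+\delta t)^{1/m}-1\right).
\end{aligned}$$

The first inequality integrates the rates of Step 1 over the intervals on which the rules are in force. The last is the arithmetic–geometric mean inequality, since the $m$ ratios have product $1+\delta t$. Solving for $t$ gives (8).

**Step 3 ($m=\infty$).** All rates are constant on each interval $[t_j,t_{j+1})$. On this traffic, any online algorithm therefore coincides with an $L$-plan algorithm that updates at $t_0,\dots,t_{L-1}$. Apply the finite case and $h_L\le h_\infty$. ■

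We can now show that Theorem 1 cannot be improved.

**Theorem 2:** Fix $\alpha,\beta,\rho,n$ as in Section II, $\varepsilon\in(0,1)$, $1\le m\le\infty$ and $\eta>0$. There is a network in the plane, with rate estimates, such that for every randomized $m$-plan algorithm some fixed $(\varepsilon,0)$-regular traffic gives
$$T\le(r_m+\eta)\,T^*$$
with probability at least $1-\eta$.

*Proof:* Choose $\zeta\in(0,\eta]$ with $h_m(1+3\zeta)<\min\{1,r_m+\eta\}$. Apply Lemma 3 to the forest above. Lemmas 3(i) and 4(i) give $T^*\ge1$.

The map in Lemma 3(ii) turns an $m$-plan routing algorithm into an $m$-plan assignment algorithm. At time $t=\min\{T,1\}$, all its loads are at most $1+2\zeta$. By Lemma 4(ii), with probability at least $1-\zeta$ we have $t\le h_m(1+3\zeta)<1$, and so $T=t\le r_m+\eta$. By averaging, some fixed choice of hidden leaves achieves this probability over the algorithm's random bits. ■

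For deterministic fixed weights chosen from the estimates, constant rates already suffice. Take one tree. When all vertices send at their low rates, some leaf receives data at rate at least 1. Raise this leaf and its ancestors to their high rates. Then $T\le(1+2\zeta)/\kappa$. This traffic is dominated by the traffic of Lemma 4 with that leaf hidden, so $T^*\ge1$. Thus $2\varepsilon/(1+\varepsilon)$ is the exact worst-case loss of the method of [1].

## V. Nearly Lossless Flow Routing for Constant Averages

### A. Analysis

If the averages are constant, they can be measured, and almost no lifetime need be lost. We now determine how much protection against drift is compatible with this property. Define

$$r^\circ=\min_{0\le w\le1}\left\{w+h_\infty\!\left(\frac{1-w}{1+\delta w}\right)\right\}.\tag{9}$$

Taking $w=0$ shows that $r^\circ\le r_\infty$. Since $h_\infty(z)>z/\kappa$ for $z>0$ and $\frac{1-w}{1+\delta w}\ge1-\kappa w$, we also have $r^\circ>1/\kappa=r_1$.

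Uniformly in $w$, the expression in braces equals $1-\delta\left[2(1-w)-\frac32(1-w)^2\right]+O(\delta^2)$. Hence $r^\circ=1-\frac43\varepsilon+O(\varepsilon^2)$.

**Algorithm 2: (Measure, Monitor and Switch)** Fix a small $\xi>0$. Choose the unit of time so that $\max\{t:t\ell\in\mathcal R\}=1$.

1) Use weights for $\ell$ until time ξ. Put $\tilde g=G(\xi)/\xi$ and $\tilde T=\max\{t:t\tilde g\in\mathcal R\}$.

2) Use weights for $\tilde T\tilde g$ until the first time $u\ge\xi$ at which $|G_s(u)-u\tilde g_s|=\xi\ell_s$ for some source $s$. If this never happens, set $u=\infty$.

3) From time $u$, run Algorithm 1 with $m=\lceil1/\xi\rceil$ and the same set $\mathcal R$, counting only data generated after $u$.

**Theorem 3:** For every $\varepsilon\in(0,1)$ and $\eta>0$, there is $\xi>0$ with the following property. In every network and for every $(\varepsilon,\sigma)$-regular traffic with $\sigma\le\xi^3T^*$, Algorithm 2 achieves $T\ge(r^\circ-\eta)T^*$. If the local averages are constant, it achieves $T\ge(1-\eta)T^*$.

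*Proof:* Implicit constants depend only on ε, and ξ is sufficiently small.

By (1) and (4), $T^*-\sigma\le1$. Also $\kappa T^*+\sigma\ge1$, since otherwise continuity would give $G(t)\le\ell$ for some $t>T^*$. Thus $1/(2\kappa)\le T^*\le2$ and $\sigma\le2\xi^3$. Applying (1) to $[0,\xi]$ gives

$$(1-\xi)\ell\le\tilde g\le(\kappa+\xi)\ell,\qquad\frac1{\kappa+1}\le\tilde T\le2.\tag{10}$$

By (W), Step 1 uses a fraction $O(\xi)$ of each battery. For $\xi\le t\le u$, we have $G(t)\le t\tilde g+\xi\ell\le(t+2\xi)\tilde g$. The fraction of each battery used by such a time $t$ is therefore at most

$$t/\tilde T+O(\xi).\tag{11}$$

Put $w=\min\{u,T^*\}/T^*$ and $z=(1-w)/(1+\delta w)$. Then

$$G(T^*)\ge wT^*\tilde g+\big((1-w)T^*-\sigma-\xi\big)\ell\ge\left(\frac{1+\delta w}{\kappa}\,T^*-O(\xi)\right)\tilde g .$$

The first inequality follows from the stopping rule in Step 2 and from (1). The second follows from (10). Since $G(T^*)$ is routable, $\tilde T\ge(1+\delta w)T^*/\kappa-O(\xi)$. By (11), there is a constant $C>0$ such that the fraction used by time $wT^*$ is at most
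$$\frac{\kappa w}{1+\delta w}+C\xi=1-z+C\xi .$$

*Case (i): $z<C\xi$.* Here $w=1-O(\xi)$ and $\tilde T\ge T^*-O(\xi)$, so (11) gives $T\ge T^*-O(\xi)$.

This case includes constant local averages. For them, regularity gives $|G_s(t)-t\tilde g_s|\le(\sigma+t\sigma/\xi)\ell_s<\xi\ell_s$ for all $t\le T^*$. Hence $w=1$ and $z=0$.

*Case (ii): $z\ge C\xi$.* Here $u=wT^*<T^*$. By Lemma 1, the remaining energy pays for the first $k=\lfloor m(z-C\xi)\rfloor$ rounds of Step 3.

Form a traffic $g'$ by playing $g$ on $[u,T^*]$ first, then $g$ on $[0,u]$, and then $g$ after $T^*$. Its cumulative volume equals $G(t)$ for $t\ge T^*$, so its optimal lifetime is also $T^*$. It is $(\varepsilon,2\sigma)$-regular. By Lemma 2, the first $k$ rounds of Algorithm 1 on $g'$ last for at least
$$h_m(k/m)\,T^*-6\sigma\ge h_\infty(z)\,T^*-O(\xi).$$
Step 3 agrees with this run for $T^*-u$ units of time. Therefore

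$$T\ge\min\big\{T^*,\;(w+h_\infty(z))T^*-O(\xi)\big\}\ge r^\circ T^*-O(\xi).$$

Since $T^*\ge1/(2\kappa)$, both claims follow for small ξ. ■

**Theorem 4:** Fix $\alpha,\beta,\rho,n$, $\varepsilon\in(0,1)$ and $\eta>0$. There are $\eta'>0$ and a network in the plane, with rate estimates, for which the following holds. If a deterministic online algorithm achieves $T\ge(1-\eta')T^*$ for all constant rates in the band, then it has $T\le(r^\circ+\eta)T^*$ for some $(\varepsilon,0)$-regular traffic.

*Proof:* Let $w$ attain the minimum in (9). Since $r^\circ<1$, we have $w<1$. Put $\Theta=(1+\delta w)/\kappa$, so that $w<\Theta<1$. Choose a small positive $\zeta<\min\{1-w,1/2\}$.

Take the forest of Lemma 4 for $m=\infty$, with $K>2/\zeta^2$, and let Λ be its number of leaves. Add a new root $o$ whose children are the $K$ old roots and one new leaf $p$. Set

$$\ell_o=\Lambda(1/\Theta-1),\qquad\ell_p=\ell_o/\zeta,\qquad b_p=\kappa\Theta\,\ell_p=(1+\delta w)\,\ell_p .$$

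Apply Lemma 3. Choose $\eta'>0$ such that $(1-\eta')\Theta\ge w$ and $\eta'b_p\le\zeta$. Loads below refer to the map in Lemma 3(ii).

**Step 1 (constant traffic).** Let $p$ send at its high rate and every other vertex at its low rate. Spread the data of each vertex other than $p$ evenly over the old leaves below it. At time Θ, each old leaf has load 1 and $p$ has load $b_p$. Hence $T^*\ge\Theta$, and the algorithm survives until $(1-\eta')\Theta$.

By that time, $p$ has received $(1-\eta')b_p$ from itself. It has therefore received at most $\eta'b_p+\zeta\le2\zeta$ from $o$. The vertices other than $p$ have total rate $\Lambda/\Theta$. Consequently, the old leaves have average load at least $w/\Theta-2\zeta$ at time $w$.

**Step 2 (drifting traffic).** Use the same traffic before time $w$. From then on, let $o$ and $p$ send at their low rates, and run the random traffic of Lemma 4, shifted by $w$, in the old trees.

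Up to time $1-\zeta$, all data of $o$ and $p$ fits at $p$, because $(1-\zeta+\delta w)\ell_p+\ell_o=b_p$. The volumes in the old trees are at most those in Lemma 4(i). Hence $T^*\ge1-\zeta$.

The algorithm behaves as in Step 1 before time $w$. Its loads on the old leaves at time $w$ lie in $[0,2]$ and do not depend on the hidden leaves. By Chebyshev's inequality, with probability greater than $1/2$ the hidden leaves have average load at least $w/\Theta-3\zeta$ at that time.

Choose an outcome for which this holds and for which (8) holds for the data generated in the old trees after time $w$. Loads stay at most $1+2\zeta$ until time $T$, so

$$\min\{T-w,1\}\le h_\infty(1-w/\Theta+6\zeta).$$

The right side is below 1 for small ζ. Since $1-w/\Theta=(1-w)/(1+\delta w)$, we obtain $T\le r^\circ+O(\zeta)$. Taking ζ small enough completes the proof. ■

### B. Numerical Example

Table I compares the guarantees when bursts are negligible. The last five columns are exact worst-case values for their classes of algorithms. Ten plans already obtain most of the gain available to any online algorithm. At $\varepsilon=1/3$, where the bound of [1] gives no information, ten plans retain almost 63% of the optimal lifetime.

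**TABLE I. Guaranteed bounds on the loss $(T^*-T)/T^*$, in percent.**

| ε | Bound of [1] | $1-r_1$ | $1-r_2$ | $1-r_{10}$ | $1-r_\infty$ | $1-r^\circ$ |
|---|---|---|---|---|---|---|
| 0.1 | 22.2 | 18.2 | 14.5 | 11.2 | 10.3 | 13.0 |
| 0.2 | 50.0 | 33.3 | 27.8 | 22.4 | 20.9 | 25.2 |
| 1/3 | 100.0 | 50.0 | 43.8 | 37.1 | 35.1 | 40.5 |

## VI. Related Work

The lifetime LP is due to Chang and Tassiulas [2]. The closest work to ours is that of Hou and Shi [1], from which we take the model and the use of per-source weights. Ye and Ordóñez [3] studied robust lifetime optimization under uncertain distances. Applegate and Cohen [4] computed, for a given network, the best fixed routing for demands that lie in intervals. Theorems 1 and 2 quantify exactly what changing the routing gains over fixed weights in the worst case.

Without estimates, online load balancing and routing incur a factor logarithmic in the number of resources [5], [6]. The shrinking subtrees in Section IV adapt the nested-set adversary of Azar, Naor and Rom [5]. Here every source must keep sending at a rate inside its band, which dictates the timing in (7). Kesselheim, Molinaro, Patton and Singla [7] recover logarithmic load-balancing bounds through minimax and martingale arguments. That viewpoint helped to suggest Algorithm 1, although our proofs do not use their results. Lattanzi, Lavastida, Moseley and Vassilvitskii [8] obtain guarantees in terms of the error in predicted machine weights, whereas our predictions concern source rates.

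For independent and identically distributed requests, learning gives nearly optimal online allocation when capacities are large [9], and few re-optimizations suffice [10]. Near-optimality for constant averages is thus not new in itself. The contribution of Section V is the exact guarantee under drift that can accompany it.

Zhao, Lin and Chen [11] use the most favorable future consistent with interval predictions to guide online peak minimization for vehicle charging. Inequality (6) rests on a similar idea, applied to a whole routing. Feng and Niazadeh [12] proved the optimal ratio $1-(1-1/K)^K$ for fractional allocation in $K$ batches. Their formula resembles $r_m$, but their batches restrict the arrivals, while our plans restrict the algorithm. We know of no earlier determination of $r_m$ for $m\ge2$, of $r_\infty$, or of $r^\circ$.

## VII. Conclusions

We determined the worst-case lifetime cost of rate estimation error when average rates may drift within the error band. Up to an additive burst term, a quota algorithm with $m$ LP solutions achieves the fraction $r_m$ of the optimum. No $m$-plan algorithm can guarantee more, and no online algorithm can guarantee more than $r_\infty$. To first order, the loss is $2\varepsilon$ for fixed weights and ε for unrestricted online routing. It is $4\varepsilon/3$ for deterministic routing that must be asymptotically lossless for constant averages. Our hard instances use many nodes with unequal energies, and the best guarantees for a fixed number of nodes or for equal batteries remain open.
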